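# A Smooth Reformulation of Convex Programs on Which the Classical Newton Method Needs No Globalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two scalar unknowns are added to Moraru's smooth reformulation of the Karush–Kuhn–Tucker (KKT) system, and the classical Newton method with unit steps is applied to the result. The program is assumed to be convex, to have locally Lipschitz Hessians, and to have a KKT point. The reformulation needs only a bound on the growth of the data, and one fixed choice covers all data of at most exponential growth.

From every starting point at which the Jacobian is nonsingular, the method is well defined and reaches any prescribed KKT tolerance. For polynomial data and a suitable choice, the number of steps is polynomial in the inverse tolerance. Under linear independence and the strong second order condition the primal-dual iterates converge. If strict complementarity also holds, the whole Newton sequence converges Q-quadratically, and the Jacobian at the limit has corank one.

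Singularity is unavoidable. Every continuously differentiable reformulation that uses only the value and gradient of the objective, and is nonsingular at regular solutions, fails on an open set of starting points for some strongly convex problem.

**Keywords:** convex programming, KKT conditions, smooth reformulation, Newton method, global convergence, quadratic convergence.

## 1 Introduction

The problem studied in this paper is

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\ i=1,\dots,m, \tag{1}$$

with $x\in\mathbb R^n$ and $m\ge0$. Put $G=(g_1,\dots,g_m)^T$ and $L(x,\lambda)=f(x)-\lambda^TG(x)$. The KKT system is

$$\nabla_xL(x,\lambda)=0,\quad G(x)\ge0,\quad\lambda\ge0,\quad\lambda^TG(x)=0. \tag{2}$$

The following assumption is in force throughout.

**Assumption A0.** The functions $f,-g_1,\dots,-g_m$ are convex on $\mathbb R^n$ and have locally Lipschitz Hessians. System (2) has a solution $(x^*,\lambda^*)$.

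The next three are used only where stated. Let $\mathcal A=\{i:g_i(x^*)=0\}$.

**Assumption A1.** The gradients $\nabla g_i(x^*)$, $i\in\mathcal A$, are linearly independent.

**Assumption A2.** $\lambda_i^*>0$ for all $i\in\mathcal A$.

**Assumption A3.** $\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on the subspace orthogonal to all $\nabla g_i(x^*)$ with $\lambda_i^*>0$.

Building on [2, 3], Moraru [1] rewrote (2) as a system of smooth equations, so that the classical Newton method could be applied. His convergence result is local and uses A1–A3. For global convergence he refers to modifications of the method: damping, the Levenberg–Marquardt scheme and trust regions. This division of labour is standard [4].

We ask whether the *equations* can be chosen so that the method needs no modification. Global results for unit steps are known under special structure, such as order convexity [5], M-matrices [6], or smallness conditions for piecewise linear systems [7]. Unit steps can cycle already on P-matrix linear complementarity problems [8]. Barna's theorem on real-rooted polynomials is one-dimensional, and analogues in the plane were conjectured in [9]. We know of no published smooth reformulation for which unit steps succeed globally on general nonlinear convex programs.

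We construct one, and prove the following under A0 and the growth condition P2 of Section 2.

- If the first Newton step is defined, then all steps are defined and every KKT tolerance is reached (Theorem 2).
- The primal-dual iterates converge under A1 and A3, or under A2 and uniqueness of the KKT pair (Theorem 3).
- Under A1–A3 the whole Newton sequence converges Q-quadratically (Theorem 4).

Under A1–A3 our Jacobian has corank one at the solutions. Theorem 5 shows that this is optimal: nonsingularity, which reformulations are normally designed to have, is incompatible with global convergence on this class of problems.

Several ingredients are known. Our step turns out to be a regularized Newton step, and we analyze it as an inexact proximal multiplier step in the manner of [10, 11]. A regularization parameter is treated as an unknown in [12], together with a line search. Regularized Newton methods can also be globalized by projections [13] or by explicit parameter rules [14–16]. The rules in [15, 16] adapt to past steps, and several of these methods have much better complexity bounds than ours. Our growth condition is inspired by relative smoothness [17]. The effect of auxiliary variables on Newton's method is exploited in [18, 19]. What is new here is that no rule is imposed from outside: all adaptation comes from the linearization error of one fixed system.

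Section 2 gives the reformulation and Section 3 the iteration. Sections 4 and 5 contain the convergence proofs. Section 6 gives examples and the impossibility theorem, and Section 7 concludes.

Norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the reformulation and the starting point, but not on the iteration index or the tolerance. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Smooth reformulation of the Karush–Kuhn–Tucker system

Let $u(\tau)=\max(0,\tau)^3$ and $v(\tau)=\max(0,-\tau)^3$. Let $U(y)$ and $V(y)$ be their componentwise values at $y\in\mathbb R^m$. For $z=(x,y)$ define

$$F(z)=\begin{pmatrix}\nabla_xL(x,V(y))\\ U(y)-G(x)\end{pmatrix}. \tag{3}$$

This is system (25) of [1]. The relations $\lambda=V(y)$ and $y_i^3=g_i(x)-\lambda_i$ give a bijection between the zeros of $F$ and the solutions of (2). Let $z^*=(x^*,y^*)$ correspond to $(x^*,\lambda^*)$.

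If $\|F(z)\|<\varepsilon$, then $(x,\lambda)$ with $\lambda=V(y)\ge0$ is an approximate KKT pair. Indeed $\|\nabla_xL\|<\varepsilon$, all $g_i(x)>-\varepsilon$, and $|g_i(x)|<\varepsilon$ whenever $\lambda_i>0$.

Let $\Lambda(R)$ be the largest of three numbers: $(R+2)^3$, the maximum of $\|F'\|$ on the ball $\|z\|\le R+1$, and the Lipschitz constant of $F'$ on that ball. Choose a smooth function $\varphi$ with the following properties.

**P1.** $\varphi'\ge1$ and $\varphi''\ge0$ on $[0,\infty)$.

**P2.** $\Lambda(R)^4\le C\varphi'(R^2/4)$ for some $C$ and all $R\ge0$.

Such a function exists for every problem, and the constant in P2 need not be known. The choice $\varphi=\exp$ works whenever the Lipschitz constants of the Hessians on $\|x\|\le R$ are at most $\exp(o(R^2))$. For polynomial data, $\varphi$ can be a polynomial depending only on their degree. Properties P1 and P2 are assumed from now on.

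Introduce two scalar unknowns $s,t$, and use the abbreviations

$$\psi(z)=\varphi(\|z\|^2),\qquad p=s+\psi(z),\qquad q=t+\psi(z),$$

$$\kappa=1+u(p),\qquad r=\kappa q,\qquad\sigma=e^r-1.$$

The reformulation is the following square system in $w=(z,s,t)\in\mathbb R^{n+m+2}$:

$$H(w)=\begin{pmatrix}F(z)+\sigma z\\ \sigma\\ \sigma p\end{pmatrix}=0. \tag{4}$$

The map $H$ has a locally Lipschitz Jacobian on the whole space. It is essential that the unknowns are $(z,s,t)$ and not $(z,\sigma,p)$, because Newton's method is not invariant under nonlinear changes of variables.

**Theorem 1.** *(a) $H(w)=0$ if and only if $F(z)=0$ and $t=-\psi(z)$.*

*(b) $H'(w)$ is nonsingular if and only if $\sigma\ne0$ and $F'(z)+\sigma I$ is nonsingular. This holds whenever $\sigma>0$. For fixed $(z,s)$ it fails for at most $n+m+1$ values of $t$.*

*(c) Under A1–A3, $F'(z^*)$ is nonsingular, and $H'$ has corank one at the zeros with $z=z^*$.*

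**Proof.** Part (a) is immediate. The map $w\mapsto(z,\sigma,p)$ is a diffeomorphism onto the set $\sigma>-1$. In these coordinates the Jacobian of $H$ is

$$\begin{pmatrix}F'(z)+\sigma I&z&0\\0&1&0\\0&p&\sigma\end{pmatrix}. \tag{5}$$

This gives the criterion in (b). It also gives the count, since $\sigma$ is strictly increasing in $t$.

Put $A=-V'(y)$. The diagonal matrices $A$ and $U'(y)$ are nonnegative, and their product is zero. The equation $(F'(z)+\sigma I)d=b$ reads

$$(\nabla^2_{xx}L+\sigma I)d_x+G'^TAd_y=b_x,\qquad (U'+\sigma I)d_y=b_y+G'd_x. \tag{6}$$

Multiplying these equations by $d_x$ and $Ad_y$ and adding, we obtain

$$d_x^T\nabla^2_{xx}L\,d_x+\sigma\big(\|d_x\|^2+d_y^TAd_y\big)=d_x^Tb_x+(Ad_y)^Tb_y. \tag{7}$$

The Hessian is positive semidefinite because $V(y)\ge0$. Hence, for $\sigma>0$,

$$\sigma\big(\|d_x\|^2+d_y^TAd_y\big)^{1/2}\le(1+\|A\|)^{1/2}\|b\|,\qquad \sigma\|d_y\|\le\|b\|+\|G'\|\,\|d_x\|. \tag{8}$$

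This completes (b).

For (c), take $z=z^*$, $\sigma=0$ and $b=0$. By (6), $\nabla g_i(x^*)^Td_x=0$ for $i\in\mathcal A$. Then (7) and A3 give $d_x=0$. Now (6) and A1 give $Ad_y=0$ and $U'd_y=0$. By A2 the matrix $A+U'$ is nonsingular, so $d_y=0$. The corank is read off from (5). ■

## 3 The Newton method

Let $w_k$ be a point at which $H'$ is nonsingular. Write $\delta$ for the differential at $w_k$ applied to the Newton step, and put $d_k=\delta z=(\Delta x_k,\Delta y_k)$.

The second equation of (4) gives $\delta\sigma=-\sigma_k$. The third then gives $\delta p=0$, and the first becomes

$$(F'(z_k)+\sigma_kI)\,d_k=-F(z_k),\qquad z_{k+1}=z_k+d_k. \tag{9}$$

Since $\delta p=0$, we have $\delta\sigma=(1+\sigma_k)\kappa_k\,\delta q$. The true increments of $p$ and $q$ exceed their linearizations by

$$\gamma_k=\psi(z_{k+1})-\psi(z_k)-\nabla\psi(z_k)^Td_k\ge0 .$$

Therefore

$$p_{k+1}=p_k+\gamma_k,\qquad q_{k+1}=q_k-\frac{\sigma_k}{\kappa_k(1+\sigma_k)}+\gamma_k. \tag{10}$$

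With $\omega(r)=r-1+e^{-r}$, this yields

$$r_{k+1}=\frac{\kappa_{k+1}}{\kappa_k}\,\omega(r_k)+\kappa_{k+1}\gamma_k. \tag{11}$$

As $r_k\ne0$, we have $\omega(r_k)>0$, and so $\sigma_{k+1}>0$. By Theorem 1, *once one Newton step is defined, all later steps are defined.*

**Algorithm 1.** *Classical Newton method for (4).*

**Step 1.** Choose $\varepsilon>0$ and any $w_0$ with $H'(w_0)$ nonsingular. For example, take any $z_0,s_0$ and any $t_0>-\psi(z_0)$. Set $k=0$.

**Step 2.** If $\|F(z_k)\|<\varepsilon$, stop.

**Step 3.** Set $w_{k+1}=w_k-H'(w_k)^{-1}H(w_k)$, increase $k$ by one, and return to Step 2.

**Remark 1.** By (9) and (10), an iteration requires one linear system of order $n+m$. A long step raises $q$, and with it the regularization $\sigma$. The quantity $p$ records all past steps and makes this reaction progressively stronger.

**Remark 2.** Statements about infinite sequences refer to the algorithm without Step 2. After discarding the first step we may assume $\sigma_0>0$, and we do so below. Then $q_k$, $r_k$ and $\sigma_k$ are positive for all $k$.

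## 4 Global convergence

Put $F_k=F(z_k)$, $\Lambda_k=\Lambda(\|z_k\|)$ and $h_k=\kappa_k^{-1/2}$. The sequence $h_k$ is nonincreasing and lies in $(0,1]$. Summing (10) gives

$$\sum_{k<j}h_k^2\,\frac{\sigma_k}{1+\sigma_k}\le q_0+p_j-p_0. \tag{12}$$

By (9),

$$F_{k+1}=-\sigma_kd_k+\rho_k,\qquad\text{where }\rho_k=F_{k+1}-F_k-F'(z_k)d_k. \tag{13}$$

The first lemma shows that $h_k$ acts like a trust-region radius.

**Lemma 1.** *For all $k$,*

$$\gamma_k\ge c\,\Lambda_k^4\|d_k\|^2,\qquad \Lambda_k^2\|F_k\|\le C\sigma_kh_k. \tag{14}$$

*If $p_k$ is bounded, then $\sigma_k\to0$ and $F_k\to0$.*

**Proof.** Let $R=\max(\|z_k\|,\|z_{k+1}\|)$. By P1, $\nabla^2\psi(z)\succeq2\varphi'(\|z\|^2)I$. On the quarter of the segment $[z_k,z_{k+1}]$ adjacent to an endpoint of norm $R$ we have $\|z\|\ge R/2$. Taylor's formula with integral remainder and P2 give

$$\gamma_k\ge\tfrac1{16}\varphi'(R^2/4)\|d_k\|^2\ge c\,\Lambda(R)^4\|d_k\|^2 .$$

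This proves the first inequality.

Put $\beta=\sqrt{\gamma_k}/h_{k+1}$. From (13) and $\|\rho_k\|\le\Lambda(R)\|d_k\|^2$ we get

$$\Lambda_{k+1}^2\|F_{k+1}\|\le C(\sigma_k\sqrt{\gamma_k}+\gamma_k)\le Ch_{k+1}(\sigma_k\beta+\beta^2).$$

By (11), $\sigma_{k+1}\ge r_{k+1}\ge\omega(r_k)+\beta^2$. So it remains to show that $\sigma_k\beta\le C\sigma_{k+1}$.

If $r_k\le2$, then $\sigma_k^2\le C\omega(r_k)$, and therefore $\sigma_k\beta\le\sigma_k^2+\beta^2\le C\sigma_{k+1}$. If $r_k>2$, then $r_{k+1}\ge r_k-1+\beta^2>1$, and

$$\sigma_{k+1}\ge\tfrac12e^{r_{k+1}}\ge\tfrac1{2e}\,\sigma_ke^{\beta^2}\ge\tfrac1{2e}\,\sigma_k\beta .$$

This proves the second inequality for $k\ge1$. Enlarging $C$ covers $k=0$.

If $p_k$ is bounded, then $h_k$ is bounded away from zero. So (12) gives $\sigma_k\to0$, and (14) gives $F_k\to0$. ■

We measure progress by

$$D(z)=\tfrac12\|x-x^*\|^2+\sum_{i=1}^m\int_{y_i^*}^{y_i}\big(\lambda_i^*-v(\tau)\big)\,d\tau .$$

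Each term is convex and nonnegative, because $v$ is nonincreasing and $v(y_i^*)=\lambda_i^*$. With $\lambda=V(y)$, the gradient is $\nabla D=(x-x^*,\lambda^*-\lambda)$. Monotonicity of $\nabla f$ and concavity of the $g_i$ give

$$(x-x^*)^T\nabla_xL(x,\lambda)\ge\big(G'(x^*)^T\lambda^*-G'(x)^T\lambda\big)^T(x-x^*)\ge(\lambda^*-\lambda)^T\big(G(x)-G(x^*)\big).$$

It follows that

$$\nabla D(z)^TF(z)\ge(\lambda^*-\lambda)^T\big(U(y)-G(x^*)\big)=\lambda^{*T}U(y)+\lambda^TG(x^*)\ge0 .$$

Write $D_k=D(z_k)$. By convexity, $D_{k+1}+\frac12\|\Delta x_k\|^2\le D_k+\nabla D(z_{k+1})^Td_k$. Substituting $d_k$ from (13), we obtain

$$D_{k+1}+\tfrac12\|\Delta x_k\|^2\le D_k+\frac{\nabla D(z_{k+1})^T\rho_k}{\sigma_k}. \tag{15}$$

To control the last term, define

$$J_k=\int_{p_k-1}^\infty(1+u(\tau))^{-1/2}\,d\tau .$$

These numbers are finite and nonincreasing, and they tend to zero if $p_k\to\infty$. The integrand is at least $h_k$ on $[p_k-1,p_k]$, so

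$$h_k\min(1,\gamma_k)\le J_k-J_{k+1}.$$

**Lemma 2.** *There is $c_0>0$ with the following property. If $0<\varepsilon\le1$, $\|F_k\|\ge\varepsilon$ and $h_k\le c_0\varepsilon$, then*

$$\sigma_k\ge2\Lambda_k,\qquad\|d_k\|\le\frac{2\|F_k\|}{\sigma_k}\le1,\qquad\|\rho_k\|\le\Lambda_k\|d_k\|^2\le Ch_k^2, \tag{16}$$

$$D_{k+1}+\tfrac12\|\Delta x_k\|^2\le D_k+C\varepsilon^{-1}(J_k-J_{k+1}). \tag{17}$$

**Proof.** By (14), $\sigma_k\ge c\varepsilon\Lambda_k^2/h_k$. This is at least $2\Lambda_k$ if $c_0$ is small. Then (9) and (14) give

$$\|d_k\|\le2\|F_k\|/\sigma_k\le Ch_k/\Lambda_k^2,$$

which is at most 1 if $c_0$ is small. The step therefore stays in the ball that defines $\Lambda_k$, and (16) follows.

On that ball $\|\nabla D\|\le C\Lambda_k$. The bound just obtained and (14) also give $\Lambda_k^2\|d_k\|^2\le C\min(1,\gamma_k)$. So the last term of (15) is at most $C\varepsilon^{-1}h_k\min(1,\gamma_k)$, which proves (17). ■

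**Theorem 2.** *Assume A0, P1 and P2. For every $w_0$ with $H'(w_0)$ nonsingular and every $\varepsilon\in(0,1]$, Algorithm 1 stops after finitely many steps. Without the stopping test, $\liminf\|F(z_k)\|=0$.*

*If $\varphi$ is a polynomial, the number of steps is at most $C\varepsilon^{-a}$, where $a$ depends only on the degree of $\varphi$.*

**Proof.** Suppose that $\|F_k\|\ge\varepsilon$ for $0\le k<K$. We must bound $K$. In this proof $M$ denotes constants that may depend on $\varepsilon$ but not on $K$.

By (14), $\sigma_k\ge\sigma_kh_k\ge c\varepsilon$ for $k<K$. Hence (12) gives

$$jh_j^2\le\sum_{k<j}h_k^2\le C\varepsilon^{-1}(q_0+p_j-p_0),\qquad j\le K. \tag{18}$$

In particular, a bound $p_j\le M$ implies a bound $j\le M$.

*The initial phase.* As long as $h_k>c_0\varepsilon$, we have $p_k\le M$. If this lasts until $k=K-1$, we are done. Otherwise let $l<K$ be the first index with $h_l\le c_0\varepsilon$.

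If $l\ge1$, then $p_{l-1}\le M$, so $l\le M$. Since $\|d_k\|^2\le C\gamma_k$, the Cauchy–Schwarz inequality gives $\|z_{l-1}\|\le M$. By (8) and $\sigma_{l-1}\ge c\varepsilon$, also $\|d_{l-1}\|\le M$. Thus

$$\|z_l\|\le M,\qquad p_l\le M,$$

and these bounds are trivial if $l=0$.

*The iterates are bounded.* Lemma 2 applies for $l\le k<K$. Summing (17) gives

$$D_k\le M\quad(l\le k\le K),\qquad\sum_{k=l}^{K-1}\|\Delta x_k\|^2\le M. \tag{19}$$

So $\|x_k\|\le M$. The components of $y_k$ are at least $-M$, because the $i$th term of $D$ grows like $y_i^4/4$ as $y_i\to-\infty$.

The second block of (13) is

$$\sigma_k\Delta y_k=G(x_{k+1})-U(y_{k+1})+\rho_k^y, \tag{20}$$

where $\rho_k^y$ is the corresponding block of $\rho_k$. The first and last terms on the right are bounded by $M$. So a component of $y$ can increase in a step only if its new value is at most $M$. Hence $\|z_k\|\le M$ for $l\le k\le K$. Consequently $\gamma_k\le M\|d_k\|^2$ for $l\le k<K$.

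*A bound for $p_K$.* Define

$$E(x,y)=\tfrac14\sum_i\max(0,y_i)^4-G(x)^Ty,\qquad E_k=E(z_k).$$

Then $|E_k|\le M$. The function $E$ is convex in $y$, with gradient $U(y)-G(x)$. By (20),

$$E_{k+1}-E(x_{k+1},y_k)\le-\sigma_k\|\Delta y_k\|^2+\|\rho_k\|\,\|d_k\| .$$

Moreover $E(x_{k+1},y_k)-E_k\le M\|\Delta x_k\|$. By (16),

$$\|\rho_k\|\,\|d_k\|\le\tfrac12\sigma_k\|d_k\|^2,\qquad\sigma_k\|\Delta x_k\|^2\le2\|F_k\|\,\|\Delta x_k\|\le M\|\Delta x_k\| .$$

Combining these four inequalities gives

$$\tfrac12\sigma_k\|d_k\|^2\le E_k-E_{k+1}+M\|\Delta x_k\| .$$

Multiply by $h_k$, use $\sigma_kh_k\ge c\varepsilon$, and sum over $l\le k<K$. Since $h_k$ is nonincreasing, summation by parts gives $\sum h_k(E_k-E_{k+1})\le M$. The Cauchy–Schwarz inequality, (18) and (19) now yield

$$p_K-p_l\le M\sum_{k=l}^{K-1}\|d_k\|^2\le M+M\Big(\sum_{k<K}h_k^2\Big)^{1/2}\le M+M\,(q_0+p_K-p_0)^{1/2}.$$

Hence $p_K\le M$, and $K\le M$ by (18). This proves finite termination. Every iterate is itself an admissible starting point, so $\liminf\|F_k\|=0$.

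Finally let $\varphi$ be a polynomial. By P2, the functions $F,F',G,D,E,\nabla^2\psi$ are bounded on $\|z\|\le R$ by $C(1+R)^N$, with $N$ depending only on $\deg\varphi$. Each $M$ above was obtained from $\varepsilon^{-1}$ by a fixed number of sums, products, powers and applications of these bounds. So each is at most $C\varepsilon^{-a}$. ■

**Remark 3.** The proofs of Theorems 1 and 2 use only the monotonicity and smoothness of $\nabla f$. They therefore apply to monotone variational inequalities over the same feasible set, under the corresponding assumptions.

## 5 Convergence of the iterates and quadratic rate

**Theorem 3.** *In the setting of Theorem 2, suppose that one of the following holds:*

*(i) A1 and A3;*

*(ii) A2 and uniqueness of the solution of (2).*

*Then $z_k\to z^*$, and hence $(x_k,V(y_k))\to(x^*,\lambda^*)$.*

**Proof.** The solution of (2) is unique in case (i) as well. Indeed, $x^*$ is a strict local minimizer of a convex program, and A1 determines the multiplier.

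*Step 1. $F(z)\to0$ implies $z\to z^*$.* Let $\lambda=V(y)$. For any $x'$ and any $\lambda'\ge0$, convexity and the inequality $(\lambda-\lambda')^TU(y)\le0$ give

$$L(x,\lambda')-L(x',\lambda)\le\|F(z)\|\,\|(x,\lambda)-(x',\lambda')\| .$$

The left side is convex in $(x,\lambda)$ and nonpositive at $(x^*,\lambda^*)$.

Suppose that $F(z)\to0$ along a sequence whose pairs $(x,\lambda)$ stay at distance at least $\alpha>0$ from $(x^*,\lambda^*)$. On each segment joining the two pairs, take the point at distance $\alpha$ from $(x^*,\lambda^*)$. By convexity, any limit point $(\bar x,\bar\lambda)$ of these points satisfies $L(\bar x,\lambda')\le L(x',\bar\lambda)$ for all $x'$ and $\lambda'\ge0$. It is therefore a second saddle point, a contradiction.

So $(x,\lambda)\to(x^*,\lambda^*)$. Then $y_i^3=g_i(x)-\lambda_i+o(1)$ gives $y\to y^*$.

*Step 2. For $z$ near $z^*$ and all $\sigma>0$,*

$$\|(F'(z)+\sigma I)^{-1}\|\le C/\sigma. \tag{21}$$

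We use the notation of (6). In case (ii), the entries $A_{ii}$ for $i\in\mathcal A$ and $u'(y_i)$ for $i\notin\mathcal A$ are bounded away from zero. The first inequality in (8) bounds $d_x$ and the active part of $d_y$ by $C\|b\|/\sigma$. The second equation in (6) then bounds the rest.

In case (i) it suffices, by (8), to prove $\|d_x\|\le C\|b\|$. If this fails, there are sequences with $z\to z^*$, $\|d_x\|=1$ and $b\to0$. By (8), $\sigma\to0$.

The vector $Ad_y$ is supported on $\mathcal A$, so it is bounded by (6) and A1. If $\lambda_i^*>0$, then $(d_y)_i$ is bounded and $u'(y_i)=0$, so (6) gives $\nabla g_i^Td_x\to0$. By (7), $d_x^T\nabla^2_{xx}L\,d_x\to0$. Any limit point of $d_x$ contradicts A3.

*Step 3. Convergence.* If $p_k$ is bounded, Lemma 1 and Step 1 finish the proof. Assume that $p_k\to\infty$, so that $h_k\to0$ and $J_k\to0$.

Put $\alpha(\varepsilon)=\sup\{\|z-z^*\|:\|F(z)\|<\varepsilon\}$, which tends to zero with $\varepsilon$. Fix a small $\varepsilon>0$. For large $k$, let $j=j(k)\le k$ be the last index with $\|F_j\|<\varepsilon$. By Theorem 2, $j(k)\to\infty$. By (14) and (21), $\|d_j\|\le Ch_j$. Thus both $z_j$ and $z_{j+1}$ lie within $\alpha(\varepsilon)+o(1)$ of $z^*$.

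If $j<k$, then (17) gives $D_k\le D_{j+1}+C\varepsilon^{-1}J_{j+1}$. Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain $D_k\to0$. Consequently $x_k\to x^*$, and $y_{k,i}\to y_i^*$ whenever $\lambda_i^*>0$.

Now let $\lambda_i^*=0$. Then $y_i^*\ge0$, and $D_k\to0$ gives $\liminf y_{k,i}\ge0$. For indices with $\|F_k\|\ge\varepsilon$, relations (16) and (20) give

$$\sigma_k(y_{k+1,i}-y_{k,i})=u(y_i^*)-u(y_{k+1,i})+o(1).$$

Fix $\eta>0$. If such a $k$ is large and $|y_{k+1,i}-y_i^*|>\eta$, the right side has the sign of $y_i^*-y_{k+1,i}$. Hence, for all large such $k$,

$$|y_{k+1,i}-y_i^*|\le\max\big(\eta,\ |y_{k,i}-y_i^*|\big).$$

Iterating from $j(k)+1$ gives $\limsup|y_{k,i}-y_i^*|\le\max(\eta,\alpha(\varepsilon))$. Both numbers can be made arbitrarily small. ■

**Theorem 4.** *In the setting of Theorem 2, assume A1–A3. Then the whole sequence $w_k$ converges Q-quadratically to a zero of $H$.*

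**Proof.** By Theorem 3, $z_k\to z^*$, and we consider only large $k$. The main point is to prove that $p_k$ is bounded.

Put $\theta_k=1/(1+\sigma_k)$. By Theorem 1, the matrix $\theta F'(z^*)+(1-\theta)I$ is nonsingular for every $\theta\in[0,1]$. Hence the matrices $\theta_k(F'(z_k)+\sigma_kI)$ and their inverses are uniformly bounded. From (9) and Taylor's formula,

$$\|d_k\|\asymp\theta_k\|z_k-z^*\|,\qquad\|z_{k+1}-z^*\|\le C\big(\sigma_k+\|z_k-z^*\|\big)\|z_k-z^*\|. \tag{22}$$

Let $\xi=(x,y_{\mathcal A})$. Near $z^*$ the corresponding components of $F$ depend only on $\xi$. So $F'$ is block triangular, and (22) also holds with $z$ replaced by $\xi$ and $d_k$ by $\Delta\xi_k$. Near $z^*$ the function $D$ likewise depends only on $\xi$. By A2 it is strongly convex in $\xi$, and $D_k\asymp\|\xi_k-\xi^*\|^2$.

By (22) for $\xi$, there is $\bar\sigma>0$ such that $D_{k+1}\le D_k/2$ whenever $\sigma_k\le\bar\sigma$. If $\sigma_k>\bar\sigma$, repeat the derivation of (15) using strong convexity in $\xi$:

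$$D_{k+1}\le D_k-c\|\Delta\xi_k\|^2+C\bar\sigma^{-1}\|\xi_{k+1}-\xi^*\|\,\|\Delta\xi_k\|^2 .$$

For large $k$ the last term is at most half the size of the preceding one. In both cases, therefore,

$$D_{k+1}\le(1-c\theta_k^2)D_k. \tag{23}$$

For $i\notin\mathcal A$, equation (9) gives $y_{k+1,i}=(1-\mu)y_{k,i}+\mu\hat y$, where

$$\mu=\frac{u'(y_{k,i})}{u'(y_{k,i})+\sigma_k}\in[c\theta_k,1],\qquad\hat y=y_{k,i}+\frac{g_i(x_k)+\nabla g_i(x_k)^T\Delta x_k-u(y_{k,i})}{u'(y_{k,i})}.$$

By Taylor's formula, $|\hat y-y_i^*|\le C_1|y_{k,i}-y_i^*|^2+C_1\sqrt{D_k}$. Put

$$W_k=\max\Big(4C_1\sqrt{D_k},\ \max_{i\notin\mathcal A}|y_{k,i}-y_i^*|\Big)\asymp\|z_k-z^*\| .$$

For large $k$ we have $|\hat y-y_i^*|\le W_k/2$. Together with (23), this gives $W_{k+1}^2\le(1-c\theta_k^2)W_k^2$. By (22),

$$\gamma_k\le C\|d_k\|^2\le C\theta_k^2W_k^2\le C\,(W_k^2-W_{k+1}^2).$$

So $p_k$ converges to a finite limit $p^*$, and $\sigma_k\to0$ by Lemma 1.

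Let $a_k=\|z_k-z^*\|+\sigma_k$. Then $\gamma_k\le Ca_k^2$, and $\omega(r_k)\le r_k^2/2\le a_k^2/2$. Relations (11) and (22) give $a_{k+1}\le Ca_k^2$. Also

$$0\le p^*-p_{k+1}=\sum_{j>k}\gamma_j\le Ca_k^2 .$$

Thus $(z_k,\sigma_k,p_k)$ converges Q-quadratically to $(z^*,0,p^*)$. These are smooth coordinates for $w$, so $w_k$ also converges Q-quadratically. ■

## 6 Test examples

The examples in this section are analytical.

**Example 1.** If $f$ and the $g_i$ have degree at most two, then $\Lambda(R)=O(R^3)$, and $\varphi(\tau)=(1+\tau)^7$ satisfies P1 and P2. With this one choice, Theorem 2 and its polynomial bound cover every linear, convex quadratic and convex quadratically constrained program that has a KKT point. By contrast, for a linear program the Jacobian of (3) is singular wherever fewer than $n$ components of $y$ are negative.

**Example 2.** Let $n=1$, $m=0$ and $f(x)=\sqrt{1+x^2}$. Newton's method for (3) is $x\mapsto-x^3$, which diverges for $|x|>1$. With the same $\varphi$, Theorem 4 gives Q-quadratic convergence for (4) from every starting point with nonsingular Jacobian.

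We now give a family of examples that defeats every nonsingular reformulation. Fix constraints with $G(0)>0$. Consider any square system

$$\Psi\big(x,\eta,f(x),\nabla f(x)\big)=0 \tag{24}$$

in the unknowns $(x,\eta)\in\mathbb R^n\times\mathbb R^\ell$. Here $\ell$ is arbitrary, and $\eta$ collects multipliers and auxiliary variables. The map $\Psi$ is continuously differentiable. It may depend on the constraints, but not on $f$. System (3) has this form, and so does (4) for a fixed $\varphi$.

**Theorem 5.** *Suppose that for $f(x)=\frac12\|x-a\|^2$, with $a$ near $0$, every solution of (24) has $x=a$. Suppose also that for $a=0$ some solution has a nonsingular Jacobian.*

*Then there is a strongly convex $C^\infty$ objective, with bounded second and third derivatives and satisfying A1–A3, on which Newton's method for (24) fails. More precisely, from a nonempty open set of starting points all iterates are defined, and $x_k$ stays bounded away from the minimizer.*

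**Proof.** Let $(0,\eta^*)$ be the nonsingular solution. Let $\Psi_x,\Psi_\eta,\Psi_\nabla$ be the partial derivatives at $(0,\eta^*,0,0)$ with respect to the first, second and fourth arguments. The Jacobian in question is $[\Psi_x+\Psi_\nabla,\ \Psi_\eta]$.

The implicit function theorem gives solutions $(x(a),\eta(a))$ for small $a$, and $x(a)=a$ by hypothesis. Thus $\Psi(a,\eta(a),0,0)=0$. Differentiation gives $\Psi_x=-\Psi_\eta B$ with $B=\eta'(0)$. Hence $[\Psi_\nabla,\ \Psi_\eta]$ is nonsingular.

Choose a smooth, odd, nondecreasing function $\chi$ that equals 1 on $[\frac12,\infty)$. Put

$$f_1(X)=\tfrac12\|X\|^2+\sum_{i=1}^n\int_0^{X_i}\chi,\qquad f_\tau(x)=\tau^2f_1(x/\tau),\quad\tau>0 .$$

Each $f_\tau$ has the stated regularity. Its minimizer is $0$, and no constraint is active there.

Substitute $x=\tau X$ and $\eta=\eta^*+\tau Y$ in (24), and divide by $\tau$. Newton's method is invariant under these affine changes. As $\tau\to0$, the rescaled map converges in $C^1$ on compact sets to

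$$\Psi_\nabla\nabla f_1(X)+\Psi_\eta(Y-BX).$$

The Jacobian of this limit is nonsingular everywhere, and its Newton map is

$$X^+=X-\nabla^2f_1(X)^{-1}\nabla f_1(X),\qquad Y^+=BX^+ .$$

Let $\mathbf 1=(1,\dots,1)^T$, and let $K_\pm$ be the closed balls of radius $\frac14$ about $\pm(\mathbf 1,B\mathbf 1)$. On $K_\pm$ we have $\nabla f_1(X)=X\pm\mathbf 1$. So the limiting Newton map sends each ball to the centre of the other.

The Newton maps converge uniformly on these balls. For small $\tau$, the Newton map is therefore defined on both and sends $K_\pm$ into $K_\mp$. Neither ball meets $\{X=0\}$. ■

## 7 Conclusion

For convex programs satisfying A0, the globalization of Newton's method can be placed in the equations themselves. It takes two extra scalar unknowns and a function $\varphi$ that dominates the growth of the data. Unit steps then reach every KKT tolerance from every point at which a step can be taken. Under A1–A3 they converge Q-quadratically. The price is a Jacobian of corank one at such solutions, and Theorem 5 shows that corank zero is impossible.

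These are results of principle. The iteration bound in Theorem 2 is poor, the global phase can be very slow, and no numerical efficiency is claimed. Without the hypotheses of Theorem 3 we have proved only that the residual tends to zero along a subsequence. Convergence of the whole sequence in that generality remains open, as does an extension to nonconvex programs.
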